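# The Computational Power of the Planar k-means Method under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roughgarden and Wang proved that predicting the outcome of the k-means method is PSPACE-hard, using many dimensions and exponentially precise data. We determine how the method's computational power in the plane depends on the number of centers and on the precision. For $m\ge k\ge 48$, the method with $k$ prescribed initial centers and $\mathrm{poly}(m)$ points in the unit disk can simulate any $T$-step computation with $k\log m$ bits of memory on an input of length at most $m-k$, provided $T\le m^k$. The simulation survives adversarial noise of absolute size $T^{-1/2}/\mathrm{poly}(m)$, or of relative size $1/\mathrm{poly}(m)$, in every iteration.

Prediction is therefore PSPACE-hard in the plane, even under inverse-polynomial relative noise. For large constant $k$, its deterministic space complexity on inputs of length $N$ is $\Theta(k\log N)$, unconditionally. If the data may be moved by $\sigma$, then time $\mathrm{poly}(N)/\sigma^2$ suffices, and the exponent 2 is optimal under the Strong Exponential Time Hypothesis.

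**Keywords and phrases** k-means, PSPACE-complete, noise, time-space complexity

## 1 Introduction

Given $n$ data points and $k$ initial centers, the k-means method [11] repeatedly assigns every point to its nearest center and moves every center to the mean of its points. It stops when nothing changes. Three results describe how hard it is to tell where it will stop.

1. It can take exponentially many iterations, even in the plane (Vattani [15], following Arthur and Vassilvitskii [2]). In fixed dimension it takes at most $n^{O(k)}$ [9].
2. Limited precision makes it fast. The number of iterations is polynomial in $n$ and $1/\sigma$ for bounded data on a grid of spacing $\sigma$ [7]. The same holds in expectation under Gaussian noise of size $\sigma$ [1].
3. Its outcome is PSPACE-hard to compute (Roughgarden and Wang [13]).

The third result rules out shortcuts by *any* algorithm, but only for extreme inputs. The reduction spends new centers, new dimensions, and a much larger length scale on every gate of a circuit. Its authors asked whether hardness persists in the plane. One can also ask what remains of it with few centers or with imprecise data.

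We answer these questions together. In the plane, centers correspond to memory and precision corresponds to time, and we find both exchange rates.

A *$\nu$-noisy run* is an infinite sequence of iterations with the following adversary. Before each iteration, it places every data point $\mathbf p$ anywhere within $\nu\|\mathbf p\|$ of its true position. It resolves all ties. After the iteration, it displaces every center $\mathbf c$ by at most $\nu\|\mathbf c\|$.

▶ **Theorem 1.** *For every deterministic Turing machine $M$ there are a constant $c$ and a logarithmic-space algorithm with the following behavior. Its input is a word $w$, integers $k\ge48$ and $m\ge k+|w|$ in unary, and a positive integer $T\le m^k$ in binary. Its output is a planar k-means instance with at most $k$ initial centers and between $m$ and $m^c$ unweighted points, all with norms in $[m^{-c}T^{-1/2},1]$.*

*Suppose $M$ halts on $w$ within $T$ steps and $k\log m$ work cells. Then in every $m^{-c}$-noisy run, the first point eventually stays with the first center if $M$ accepts, and with the second center if $M$ rejects.*

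To state the consequences, we define the problem OUTCOME. Its input, of total length $N$, consists of points in the unit disk, $k$ initial centers, and a tolerance $\sigma\in[0,1]$. A valid output is the final k-means clustering of *some* data set obtained by moving each point by at most $\sigma$. The case $\sigma=0$ is exact prediction. The upper bounds are simple.

▶ **Theorem 2.** *OUTCOME can be solved in space $O(k\log N)$. For $\sigma>0$, the same algorithm runs in time $\mathrm{poly}(N)/\sigma^2$.*

Theorem 1 matches both of them.

▶ **Theorem 3.**
1. *Exact prediction is PSPACE-hard in the plane. For some constant $c$, it remains so if each point $\mathbf p$ may first be moved by $n^{-c}\|\mathbf p\|$.*
2. *There is a $\delta>0$ such that, for every sufficiently large constant $k$, no deterministic algorithm performs exact planar prediction with at most $k$ centers in $\delta k\log N$ bits of memory.*
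3. *Under the Strong Exponential Time Hypothesis (SETH), OUTCOME cannot be solved in time $\mathrm{poly}(N)\,\sigma^{-2+\delta}$ for any $\delta>0$. Under randomized SETH, this expected time is also impossible for exact prediction on adversarial planar data perturbed by Gaussians of standard deviation $\sigma$ and recorded to polynomially many bits.*

The two resources can be controlled at once. Say that a language *reduces* to OUTCOME if a logarithmic-space map sends each word to an instance in which, for every valid output, the first point is in the first cluster exactly when the word is in the language.

▶ **Corollary 4.** *Let $S(q)$ and $T(q)$ be computable from $1^q$ in logarithmic space, with $\log q\le S\le \mathrm{poly}(q)$ and $1\le T\le 2^S$. A language is decidable simultaneously in time $T\cdot\mathrm{poly}(q)$ and space $O(S)$ on words of length $q$ if and only if it reduces to OUTCOME with $\sigma^{-2}\le T\cdot \mathrm{poly}(q)$ and $k=O(S/\log q)$.*

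For example, inverse-polynomial tolerance captures P. With polylogarithmically many centers it captures SC, the class of polynomial time and polylogarithmic space.

Besides [13], the closest results are the PSPACE-hardness of online gradient descent [5] and of the Hartigan–Wong method [12]. For the simplex method, Bach and Huiberts [3] found the optimal noise dependence of the number of pivots. The lower bounds in Theorem 3 apply to all algorithms, whether or not they follow the iterations.

We borrow several ideas. Driving a computation by an exponentially long clock is the plan of [13], and was used earlier for symmetric neural networks [14]. Bottou and Bengio [4] interpreted k-means as a gradient method. Our clock is a two-coordinate, geometrically weighted relative of Nesterov's Chebyshev–Rosenbrock function (see [6]). Computing with periodically modulated potential wells goes back at least to Keyes and Landauer [10].

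## 2 Preliminaries

Initial centers are distinct, and coordinates are written in binary fixed-point notation. In a noiseless run, ties go to the center of lowest index and empty clusters are discarded. Our lower bounds do not depend on these two rules. Logarithms are binary.

Turing machines have a read-only input tape and one work tape. For polynomial-space machines, this costs only a constant factor in space and a polynomial factor in time. SETH [8] asserts that there is no $\delta>0$ such that, for every clause width, satisfiability with $v$ variables is decidable in time $2^{(1-\delta)v}\mathrm{poly}(v)$.

Our reduction passes through gradient descent on a grid with three rows. A *network of size $B$* has a real variable $x_v$ for each $v=(a,j)\in\{0,1,2\}\times\{0,\dots,L\}$, where $L\le B$. Column $j$ has a *scale* $r_j$, with $r_0=1$ and each $r_j/r_{j+1}$ an integer in $[1,B]$. We write $r_v=r_j$. The *energy* $\Phi$ is a sum of at most $B$ terms of three kinds:

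- *site terms* $r_j^2\,U(x_{a,j})$,
- *rail terms* $r_j^2\,U(x_{a,j},x_{a,j+1})$,
- *rung terms* $r_j^2\,U(x_{a,j}\pm x_{a+1,j})$.

Each $U$ is $C^4$. It and its derivatives of order at most four are bounded by $B$ when its arguments lie in $[-5,5]$. The *force* on $v$ is $F_v=-r_v^{-2}\,\partial\Phi/\partial x_v$.

▶ **Lemma 5.** *There is an absolute constant $c$ with the following property. Take a network of sufficiently large size $B$ and a starting state with entries in $[-1,1]$. There are a step size $\gamma\in(0,1/B]$ and a planar instance with between $B$ and $B^c$ points, whose norms lie in $[r_L,B^c]$. Each variable $v$ has two centers $\mathbf c_v^\pm$, which encode a value $x_v$, initially within $1/B$ of its starting value.*

*In every $B^{-c}$-noisy run, as long as all values have stayed in $[-2,2]$, the next iteration*

1. *replaces each $x_v$ by $x_v+\gamma(F_v(x)+\mathrm{err}_v)$ with $|\mathrm{err}_v|\le1/B$, and*
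2. *assigns a designated point of $v$ to $\mathbf c_v^+$ if $x_v\ge1/B$, and to $\mathbf c_v^-$ if $x_v\le-1/B$.*

*If the functions $U$ can be evaluated to any inverse-polynomial accuracy in space $O(\log B)$, then the instance can be produced in space $O(\log B)$.*

## 3 Reduction Sketch

**Encoding a Variable.** A variable is the tilt of the bisector between two nearby centers. Many coincident *anchor* points hold the centers in place. A smaller number of *probe* points lie far out along the bisector. A tilt transfers probes from one center to the other, and we space the probes so that their pull reproduces the tilt. The pair therefore remembers a real number. Probes shared by two pairs exert a weak mutual force. Varying their positions yields enough Fourier modes to synthesize any smooth interaction.

**Powering the Computation.** The k-means objective is bounded and decreases, so a long computation has to use it sparingly. A gadget at scale $r$ uses roughly $r^2$ per step. Running for $T$ steps at scale $T^{-1/2}$ thus requires carrying energy down from scale 1 with only a polynomial loss overall. We do this with a gear train. Each wheel is smaller than its predecessor by a factor $\sqrt g$ and turns $g$ times faster, so every wheel bears the same load relative to its size.

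**Running the Machine.** All memory lives at a single scale, and each variable stores $\Theta(\log m)$ bits. A fast wheel rocks these variables back and forth. Each one comes to rest at a position determined by its two neighbors, which simulates a cellular automaton.

## 4 Formal Reduction Proof

We first prove Lemma 5, and then build the network for Theorem 1. In the proof of the lemma, $\gamma=B^{-C}$ for a large integer constant $C$. The notation $O^*(\cdot)$ hides a power of $B$ whose exponent does not depend on $C$, as do the exponents written $O(1)$.

### Splitting the Energy

Let $u,v$ be the ends of a rail or rung, with $r=r_u\ge r_v$. A *link* is a term $-r^2H(\xi_1x_u+\xi_2x_v)$ with $H$ convex. We call $\xi$ its *direction*, and abbreviate the argument of $H$ to $\xi\cdot x$.

Consider a rail term. Multiply $U$ by a fixed smooth cutoff that equals 1 on $[-2,2]^2$ and is supported inside $(-4,4)^2$. Expand the product in the orthogonal basis
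$$e^{i\pi(px+qy)/4},\qquad p\in\mathbb Z+\tfrac12,\quad q\in\mathbb Z .$$
Integration by parts bounds the coefficients by $O(B(|p|+|q|)^{-4})$. Keep the terms with $|p|,|q|\le B^6$ and take real parts. This changes the gradient of $U$ on $[-2,2]^2$ by $O(B^{-5})$. Over all rail terms, it changes each force by $O(B^{-2})$.

Every rail or rung term is now a sum of terms $r^2U_\xi(\xi\cdot x)$ with $|U_\xi''|=O(B)$. After adding zero terms, these come in pairs with directions $(p,q)$ and $(p,-q)$, where $p=q=1$ for a rung. Choose $K=O(B)$ so that every $H(s)=Ks^2/2-U_\xi(s)$ is convex. The two quadratics of a pair add up to $K(p^2x_u^2+q^2x_v^2)$, which has no cross term. We may therefore work with the energy
$$\sum_v r_v^2\,W_v(x_v)-\sum_{\text{links}}r^2H(\xi\cdot x).\tag{1}$$
There are $O^*(1)$ links, and the first two derivatives of all $W_v$ and $H$ are $O^*(1)$.

### Laying Out the Network

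Identify the plane with $\mathbb C$. Let $R_j=(L+1-j)r_j$ and $\varphi=B^{-10}$. Variable $v=(a,j)$ receives a *site* and two orthogonal unit vectors,
$$\mathbf b_v=i^aR_j,\qquad \mathbf d_v=i^ae^{i\varphi},\qquad \mathbf e_v=i\,\mathbf d_v .$$
Since $R_j-R_{j+1}\ge r_j$, any two sites are at least the larger of their scales apart.

For a point $\mathbf P$, let $\epsilon_v$ be the sign of $\langle\mathbf P-\mathbf b_v,\mathbf d_v\rangle$, and let $\alpha_v=\epsilon_v\langle\mathbf P-\mathbf b_v,\mathbf e_v\rangle$. We call $\mathbf P$ a *port* for $u,v$ if

- it is equidistant from $\mathbf b_u$ and $\mathbf b_v$, and $r/2\le\|\mathbf P\|=O^*(r)$;
- its squared distance to any other site $\mathbf b_z$ is larger by at least $\max(r,r_z)^2/B^{O(1)}$;
- the inner products defining $\epsilon_u$ and $\epsilon_v$ have magnitude at least $r/B^{O(1)}$.

The *direction* of the port is $(r_u\alpha_u,\,-r_v\alpha_v)/r^2$. We find a port for every link. It suffices to treat a rail in row 0 and a rung between rows 0 and 1, allowing sites on all four half-axes. The other cases are rotations of these.

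*Rails.* Let the link join columns $j$ and $j+1$ and have direction $(p,q)$. Put $\kappa=r_j/r_{j+1}$, $\Delta=(R_j-R_{j+1})/2$, and
$$\mathbf P=(R_j-\Delta,\;y),\qquad y=\Delta\tan\varphi\cdot\frac{p+\kappa q}{p-\kappa q}.$$
Because $p$ is a half-integer, $|p-\kappa q|\ge1/2$. Hence $|y|\le\Delta/2$. We get $\epsilon_u=-1$ and $\epsilon_v=1$, with inner products of magnitude at least $\Delta/2$. The direction of $\mathbf P$ is
$$-\frac{\cos\varphi}{r}\Big(y+\Delta\tan\varphi,\ \frac{y-\Delta\tan\varphi}{\kappa}\Big)=-\frac{2\Delta\sin\varphi}{r(p-\kappa q)}\,(p,q).$$
For the other sites in row 0, the excess squared distance is at least $\max(r,r_z)^2/B^2$. A site in column $l$ of another row has squared distance at least $R_l(R_j-\Delta)\ge r_lr/2$ more than the site $(0,l)$. So $\mathbf P$ is a port.

*Rungs.* Take $\mathbf P=(R_j+s,R_j+s)$ with $s\in\{0,r/4\}$. The other sites in rows 0 and 1 have excess squared distance at least $\max(r,r_z)^2/2$. Reflecting a site of column $l$ through the origin adds $4R_l(R_j+s)$ to its squared distance.

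For $s=0$, the two inner products are $\pm R_j\sin\varphi$, and the direction is $(R_j\cos\varphi/r)(1,-1)$. For $s=r/4$, both inner products exceed $r/8$, and the direction is
$$\tfrac1r\big((R_j+s)\cos\varphi-s\sin\varphi,\ \ (R_j+s)\cos\varphi+s\sin\varphi\big).$$
This is a multiple of a vector $(1,1)+O(\varphi)$. We substitute that vector for $(1,1)$ in (1), which changes the forces by $O(B^2\varphi)$.

In every case, the directions of link and port differ by a factor of magnitude between $B^{-O(1)}$ and $B^{O(1)}$. Rescaling the argument of $H$ makes them equal, and preserves convexity and our bounds.

### Variable Gadget

Let $h$ be continuous and nondecreasing on $[-A,A]$. A *$\delta$-staircase* for $h$ is a multiset of *thresholds* in $[-A,A]$ such that, for all $s$ in this interval,
$$\delta\cdot\#\{\text{thresholds}\le s\}=h(s)-h(-A)+O(\delta).$$
One is obtained by placing a threshold each time $h$ has grown by $\delta$.

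The *home positions* of the centers of $v$ are $\hat{\mathbf c}_v^\pm=\gamma^{-3}\mathbf b_v\pm\gamma^{-1}r_v\mathbf d_v$. The encoded value is
$$x_v=\langle\mathbf c_v^+-\mathbf c_v^-,\mathbf e_v\rangle/(2r_v).$$
We maintain the invariant
$$\mathbf c_v^\pm=\hat{\mathbf c}_v^\pm\pm r_vx_v\mathbf e_v+O^*(\gamma r_v),\tag{2}$$
and place the initial centers accordingly.

Let $h_v(s)=s-\gamma W_v'(s)$ on $[-3,3]$. Its derivative lies in $[1/2,2]$. The gadget consists of

- a probe at $\gamma^{-3}\mathbf b_v+r_v(\gamma^{-2}\mathbf e_v-\gamma^{-1}s\,\mathbf d_v)$ for each threshold $s$ of a $\gamma^3$-staircase for $h_v$;
- $\gamma^{-5}$ anchors at $\hat{\mathbf c}_v^++r_v(h_v(-3)+\beta_v)\mathbf e_v$;
- $\gamma^{-5}$ anchors at $\hat{\mathbf c}_v^--r_v(h_v(3)+\beta_v)\mathbf e_v$.

The constant $\beta_v=O^*(\gamma)$ is chosen below. There are $O(\gamma^{-3})$ probes. The designated point of $v$ is a probe with $|s|\le\gamma$.

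### Link Gadget

Consider a link with port $\mathbf P$. Let $[-A,A]$ be the range of $\xi\cdot x$ on $[-2,2]^2$. For each threshold $s$ of a $(\gamma^2/2)$-staircase for $\gamma H'$, we add a probe $\mathbf q=\gamma^{-3}\mathbf P+O^*(\gamma^{-1}r)$ satisfying
$$\|\mathbf q-\hat{\mathbf c}_u^{\epsilon_u}\|^2-\|\mathbf q-\hat{\mathbf c}_v^{\epsilon_v}\|^2=2\gamma^{-3}r^2s .\tag{3}$$
The left side is affine in $\mathbf q$, has gradient of norm at least $\gamma^{-3}r$, and equals $O^*(\gamma^{-4}r^2)$ at $\gamma^{-3}\mathbf P$. So the solution nearest to $\gamma^{-3}\mathbf P$ will do. The gadget has $O^*(\gamma^{-1})$ probes.

### One Iteration

Assume (2), and that all values lie in $[-2,2]$. Allow relative noise $\gamma^6$. Objects at scale $r$ have norm $O^*(\gamma^{-3}r)$, so noise moves them by $O^*(\gamma^3r)$. The error terms below absorb this.

*Assignments.* An anchor is within $O(r_v)$ of its own center and at least $\gamma^{-1}r_v$ from all others. It goes to its own center.

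A probe $\mathbf q$ of variable $v$ is within $O(\gamma^{-2}r_v)$ of $\mathbf c_v^\pm$, and at distance $\Omega(\gamma^{-3}r_v)$ from all other centers. Moreover,
$$\|\mathbf q-\mathbf c_v^-\|^2-\|\mathbf q-\mathbf c_v^+\|^2=\langle2\mathbf q-\mathbf c_v^+-\mathbf c_v^-,\ \mathbf c_v^+-\mathbf c_v^-\rangle=4\gamma^{-2}r_v^2\big(x_v-s+O^*(\gamma^2)\big).\tag{4}$$
This proves the second assertion of the lemma.

Now let $\mathbf q$ be a link probe. Its squared distance to either center of a variable $z$ is
$$\gamma^{-6}\|\mathbf P-\mathbf b_z\|^2+O^*\big(\gamma^{-4}\max(r,r_z)^2\big),$$
so it goes to a center of $u$ or $v$. Next,
$$\|\mathbf q-\mathbf c_u^-\|^2-\|\mathbf q-\mathbf c_u^+\|^2=4\gamma^{-4}r_u\langle\mathbf P-\mathbf b_u,\mathbf d_u\rangle+O^*(\gamma^{-3}r^2),$$
and similarly for $v$. So the only candidates are $\mathbf c_u^{\epsilon_u}$ and $\mathbf c_v^{\epsilon_v}$. By (2),
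$$\|\mathbf q-\mathbf c_u^{\epsilon_u}\|^2=\|\mathbf q-\hat{\mathbf c}_u^{\epsilon_u}\|^2-2\gamma^{-3}r_u\alpha_ux_u+O^*(\gamma^{-2}r^2).$$
Combining this, its analogue for $v$, and (3) gives
$$\|\mathbf q-\mathbf c_v^{\epsilon_v}\|^2-\|\mathbf q-\mathbf c_u^{\epsilon_u}\|^2=2\gamma^{-3}r^2\big(\xi\cdot x-s+O^*(\gamma)\big).\tag{5}$$

*New centers.* Each cluster has $\gamma^{-5}(1+O(\gamma^2))$ points. Up to an error $O^*(\gamma^2r_v)$, its new center is its anchor position plus $\gamma^5$ times the sum of its probes' offsets from that position. A variable probe contributes
$$r_v(\gamma^3+O(\gamma^5))\,\mathbf e_v+O(\gamma^4r_v)\,\mathbf d_v,$$
and a link probe contributes $\gamma^2(\mathbf P-\mathbf b_v)+O^*(\gamma^4r_v)$.

In total, the link probes move the centers by $O^*(\gamma r_v)$, and so do the $\mathbf d_v$-components of the variable probes. However the variable probes are divided, they add $r_v(h_v(3)-h_v(-3)+O(\gamma^2))$ to the $\mathbf e_v$-component of $\mathbf c_v^++\mathbf c_v^-$. This cancels the anchors' offsets. Hence (2) holds again. This argument did not use the error terms in (4) and (5), so the hidden factor in (2) does not grow over time.

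*New values.* By (4) and the staircase property, the anchors and variable probes contribute $h_v(x_v)+\beta_v+O^*(\gamma^2)$ to the new value of $x_v$.

A link probe assigned to $u$ contributes $(\gamma^2/2)\alpha_u/r_u=(\gamma^2/2)(r/r_u)^2\xi_1$ to $x_u$, up to $O^*(\gamma^4)$. Assigned to $v$, it contributes $-(\gamma^2/2)(r/r_v)^2\xi_2$ to $x_v$. The function $\gamma H'$ is $O^*(\gamma)$-Lipschitz. So by (5), up to $O^*(\gamma^2)$, the whole link contributes
$$\gamma(r/r_u)^2\xi_1\big(H'(\xi\cdot x)-H'(-A)\big)\quad\text{and}\quad\gamma(r/r_v)^2\xi_2\big(H'(\xi\cdot x)-H'(A)\big)$$
to $x_u$ and $x_v$, respectively. Choose each $\beta_v$ to cancel the constant terms. The new value is then $x_v$, plus $\gamma$ times the force of (1), plus $O^*(\gamma^2)$. For large $C$, this proves the first assertion.

Finally, every coordinate is a scale $r_j$ times a number of polynomial size. Both factors are needed only to $O(\log B)$ significant bits, because rounding can be charged to a fraction of the noise allowance. The same slack lets us make the points distinct. Riemann sums give the Fourier coefficients, finite differences give the derivatives, and a scan of a fine grid gives the staircases. All of this takes space $O(\log B)$. Lemma 5 follows. ◀

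### Gear Train

We turn to Theorem 1. By increasing $c$, we may assume that $m$ is large, and $o(1)$ refers to $m\to\infty$. Set
$$\ell=\lfloor k/24\rfloor,\quad L=3\ell,\quad g=(2m^{25}+1)^2,\quad \tau=m^{-3},\quad \varepsilon=\tau^2g^{-4},\quad \mu=\varepsilon/g .$$
The instance will have $6(L+1)\le k$ centers. The network size $B\ge1/(\mu\tau^3)$ will be a sufficiently large power of $m$.

Choose *ratios* $g_1,\dots,g_L\in\{1,g\}$, and put $\Gamma_j=g_1\cdots g_j$ and $r_j=\Gamma_j^{-1/2}$. We pick the first $\ell$ ratios so that $30T\le\Gamma_\ell\le Tm^{O(1)}$. This is possible because $g^\ell\ge30m^k$. We set $g_j=1$ for $\ell<j<L$, and $g_L=g$. Thus
$$r_L\ge T^{-1/2}m^{-O(1)}.\tag{6}$$

Call the variables in rows 0, 1 and 2 of column $j$ respectively $y_j$, $x_j$ and $u_j$. *Wheel* $j$ is $z_j=x_j+iy_j$.

Let $C_g$ be the Chebyshev polynomial with $C_g(\cos\theta)=\cos g\theta$. Since $g\equiv1\pmod4$, also $C_g(\sin\theta)=\sin g\theta$. The map $\mathcal C_g(x+iy)=C_g(x)+iC_g(y)$ therefore sends $e^{i\theta}$ to $e^{ig\theta}$. The map $\mathcal C_1$ is the identity.

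For $|x|\le1+2g^{-2}$ we have $C_g(x)=O(1)$, so Markov's inequality bounds its derivative of order $s\le4$ by $O(g^{2s})$. We cut $C_g$ off smoothly between $|x|=1+g^{-2}$ and $|x|=1+2g^{-2}$, which preserves these bounds. The energy of the gear train is
$$\sum_{j=0}^L\frac{r_j^2}{8}(|z_j|^2-1)^2+\mu\sum_{j=1}^L\frac{r_j^2}{2}\,|\mathcal C_{g_j}(z_{j-1})-z_j|^2-\mu\tau y_0 .$$
The second sum consists of rail terms. The first consists of site and rung terms, because $12x^2y^2=(x+y)^4+(x-y)^4-2x^4-2y^4$. All wheels start at 1.

▶ **Lemma 6.** *Suppose all other forces on the wheels, including the errors of Lemma 5, are $O(\mu\tau^2)$. Then $\big||z_j|-1\big|\le\varepsilon$ at all times. Moreover, there is a phase $\Theta$, initially $o(1)$, with $x_j=\cos\Theta+o(1)$ for $\ell\le j<L$. The phase eventually exceeds $30T$. Until then it increases in every iteration, by at most $2\gamma\mu\tau^3$.*

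**Proof.** Write $z_j=(1+\rho_j)e^{i\theta_j}$, where the real angles $\theta_j$ start near 0 and are tracked continuously. Define the *lags* $\lambda_j=g_j\theta_{j-1}-\theta_j$ for $1\le j\le L$, and put $\lambda_0=\tau\cos\theta_0$ and $\lambda_{L+1}=0$. We prove by induction that
$$|\rho_j|\le\varepsilon,\qquad|\lambda_j|\le\psi_j:=\tau\Big(2-\big(1-\tfrac{j}{L+1}\big)^2\Big).$$
Both bounds hold initially, and the second always holds for $j=0$ and $j=L+1$.

Let $D_j=\mathcal C_{g_j}(z_{j-1})-z_j$ for $1\le j\le L$, and let $D_0=i\tau$. Let $J_j$ be the Jacobian of $\mathcal C_{g_{j+1}}$ at $z_j$. The force on wheel $j$ is
$$-\tfrac12(|z_j|^2-1)z_j+\mu D_j-\frac{\mu}{g_{j+1}}J_j^{\top}D_{j+1}+O(\mu\tau^2),$$
where the third term is absent for $j=L$. The induction hypothesis and the derivative bounds give
$$D_j=i\lambda_je^{i\theta_j}+O(\tau^2)\quad(j\ge1),\qquad g_{j+1}^{-1}J_j(ie^{i\theta_j})=ie^{i\theta_{j+1}}+O(\tau).$$
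The radial component of the force is therefore $-\rho_j+O(\varepsilon^2+\mu g\tau)=-\rho_j+O(\varepsilon\tau)$. The tangential component is $\mu(\lambda_j-\lambda_{j+1}+O(\tau^2))$.

The step has length $O(\gamma\varepsilon)$, and $\varepsilon^2\le\mu\tau^2$. So passing to polar coordinates only changes the hidden constants:
$$\rho_j'=(1-\gamma)\rho_j+O(\gamma\varepsilon\tau),\qquad\theta_j'=\theta_j+\gamma\mu\big(\lambda_j-\lambda_{j+1}+O(\tau^2)\big).\tag{7}$$
In particular, $|\rho_j'|\le\varepsilon$. For $1\le j\le L$,
$$\lambda_j'=\lambda_j+\gamma\mu\Big[g_j\big(\lambda_{j-1}-\lambda_j+O(\tau^2)\big)+\big(\lambda_{j+1}-\lambda_j+O(\tau^2)\big)\Big].$$
All three lags have nonnegative coefficients here, so replacing them by $\psi_{j-1},\psi_j,\psi_{j+1}$ gives an upper bound. The quantity multiplied by $g_j$ is then negative, because $\psi_j-\psi_{j-1}\ge\tau/(L+1)^2\ge m\tau^2$. So we may also replace $g_j$ by 1. The bracket becomes
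$$\psi_{j-1}-2\psi_j+\psi_{j+1}+O(\tau^2)=-\frac{2\tau}{(L+1)^2}+O(\tau^2)<0 .$$
Hence $\lambda_j'\le\psi_j$. The lower bound is symmetric, and the induction is complete.

Now let $\omega=\sum_j\theta_j/\sum_j\Gamma_j$. We have $\theta_j/\Gamma_j-\theta_{j-1}/\Gamma_{j-1}=-\lambda_j/\Gamma_j$, and so
$$|\theta_j/\Gamma_j-\theta_l/\Gamma_l|\le 2L\tau/\min(\Gamma_j,\Gamma_l).$$
Averaging over $l$ with weights $\Gamma_l$ gives $|\theta_j-\Gamma_j\omega|\le2L(L+1)\tau=o(1)$.

When we sum (7) over $j$, the lags telescope. Each iteration therefore increases $\sum_j\theta_j$ by $\gamma\mu\tau(\cos\omega+o(1))$. While $|\omega|\le1$, this lies between $\gamma\mu\tau/2$ and $2\gamma\mu\tau$. The phase $\Theta=\Gamma_\ell\,\omega$ has the required properties, since $\Gamma_\ell\ge30T$ and $\Gamma_\ell/\sum_j\Gamma_j\le1/g\le\tau^2$. ◀

### Register Gadget

We make $M$ return its work head to the first cell before announcing a verdict, after which its configuration stays fixed. It now takes at most $2T+1$ steps.

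Divide the work tape into $\ell-1$ blocks of $O(\log m)$ cells. A *block symbol* records the contents of a block. If the work head is in the block, the symbol also records the state and both head positions. Let $\#$ be an extra block symbol marking the ends of the tape. Let $\Sigma$ consist of the block symbols, their ordered pairs, and a dummy symbol $*$. Then $|\Sigma|=m^{O(1)}$.

Define an operation $\circ$ on $\Sigma$, depending on $w$, as follows.

- For block symbols $a$ and $b$, let $a\circ b=(a,b)$.
- Let $(a,b)\circ(b,c)$ be the symbol that follows $b$ after one step of $M$, when its neighbors are $a$ and $c$.
- Let $*\circ a=a$, and define all other products arbitrarily.

We use registers $1,\dots,2\ell-1$, flanked by two constant registers holding $\#$. Suppose the even registers hold a configuration of $M$. Replace every odd register by the product of its neighbors, and then do the same for the even registers. The even registers now hold the next configuration.

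List $\Sigma^2$ as $(a_q,b_q)$ for $q=1,\dots,Q$. *Slot* $q$ has the *value* $a_q\circ b_q$. Thanks to $*$, every symbol is the value of some slot. Let $\Lambda=1000(Q+1)$. The *position* of register $i$ is $p_i=\Lambda u_{\ell+i}$. The register *rests* in slot $q$, and holds that slot's value, if $|p_i-10q|\le1$. Initially all registers rest at the middle of a slot, and the even ones hold the initial configuration.

Choose smooth functions as follows, with the derivatives we need bounded by constants. Piecewise polynomials suffice.

- The *clock force* $\chi$ takes values in $[-9,6]$. It is 0 on $(-\infty,0.2]$, nonnegative up to $0.6$, equal to 6 on $[0.4,0.6]$, and equal to $-9$ on $[0.8,\infty)$.
- The *static force* $f$ equals $-2\sin(\pi p/5)$ on $[1,10Q+9]$. It is at least $-2$ on $[0,1]$, with $f(0)=10$. It is at most 2 on $[10Q+9,10Q+10]$, with $f(10Q+10)=-7$.
- The *bump* $\beta$ is supported in $[3,7]$. It has $|\beta'|\le3$, $\beta'\ge0$ on $[3,4]$, and $\beta'(4)=3$.
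- For $a\in\Sigma$, the *indicator* $I_a$ is constant within distance 2 of each multiple of 10. Near $10q$ it is 1 if slot $q$ has value $a$, and 0 otherwise.

Adjacent registers interact through
$$V(p,p')=\sum_{q=1}^Q\Big(I_{a_q}(p)\,\beta(p'-10q)+I_{b_q}(p')\,\beta(p-10q)\Big).$$
Register $i$ reads the clock through the signal $\zeta_i=(-1)^{i+1}(x_{\ell+i}+u_{\ell+i})$. We add the energy
$$r_\ell^2\mu\tau^2\left[\sum_{i=1}^{2\ell-1}\Big((-1)^i\!\int_0^{\zeta_i}\!\chi-\frac1\Lambda\int_0^{p_i}\!f\Big)+\frac1\Lambda\sum_{i=0}^{2\ell-1}V(p_i,p_{i+1})\right],$$
where $p_0$ and $p_{2\ell}$ are constants resting in a slot of value $\#$. These are rung, site and rail terms. They exert force $O(\mu\tau^2)$ on the wheels, as Lemma 6 requires.

Let $\eta=\gamma\mu\tau^2\Lambda=o(1)$. Each iteration moves $p_i$ by $\eta(E_i+\mathrm{err})$, where
$$E_i=\chi(\zeta_i)+f(p_i)-\partial_2V(p_{i-1},p_i)-\partial_1V(p_i,p_{i+1}).$$
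The error is $O(\tau)$, but we use only $|\mathrm{err}|\le1/2$. With the other variables fixed, $p_i+\eta E_i$ is increasing in $p_i$. This gives two rules, each with a mirror image.

- *Blocking.* While $E_i\le-1$ at a position $y$, a register at or to the left of $y$ stays at or to the left of $y$.
- *Crossing.* While $E_i\le-1$ on $[y,y']\subseteq[0,10Q+10]$, a register at or to the left of $y'$ gets to $y$ or beyond within $1/(\gamma\mu\tau^2)$ iterations. During these, $\Theta$ advances by only $O(\tau)$.

The $V$-terms exert no force on a register within distance 1 of a multiple of 10, wherever its neighbors are. Blocking therefore confines $p_i$ to $[0,10Q+10]$ forever. So $u_{\ell+i}\in[0,0.01]$, and $\zeta_i$ is within $0.02$ of $(-1)^{i+1}\cos\Theta$. Blocking also keeps a resting register in its slot while $\chi(\zeta_i)=0$.

*Round* $t$ consists of the iterations, before $\Theta$ first exceeds $30T$, in which $\Theta\in[t\pi-\pi/2,\,t\pi+\pi/2)$. Register $i$ is *active* in round $t$ if $i+t$ is odd.

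▶ **Lemma 7.** *If all registers rest at the start of a round, then the inactive ones rest in the same slots throughout it. At its end, each active register rests and holds the product of its neighbors' values.*

**Proof.** An inactive register has $\zeta_i\le0.02$. Its clock force is zero, so it keeps resting.

Consider an active register whose left and right neighbors hold $a$ and $b$. At position $p$, its force is
$$\chi(\zeta_i)+f(p)-\sum_q\big([a_q=a]+[b_q=b]\big)\,\beta'(p-10q).$$
The bumps have disjoint supports. Exactly one of them has coefficient 2, namely that of the slot $q^*$ labeled $(a,b)$. Put $y=10q^*$.

In the second half of the round, $\cos(\Theta-t\pi)$ falls from 1 to 0. Round 0 consists essentially of this half. There are three stages, each long enough for the crossing rule.

1. While the cosine is at least $0.9$, we have $\chi=-9$. The force on $[1,10Q+10]$ is at most $-9+2+6=-1$, so the register reaches $p\le y+4$. At $y+4$ the force is always at most $6-1-6=-1$. Hence $p\le y+4$ for the rest of the round.
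2. While the cosine is in $[0.45,0.55]$, we have $\chi=6$. The force on $[0,y-1]$ is at least $6-2-3=1$, so the register reaches $p\ge y-1$. For the rest of the round $\chi\ge0$, so the force at $y-1$ remains at least 1.
3. Once the cosine is at most $0.1$, we have $\chi=0$. The force on $[y+1,y+4]$ is at most $-1$, so the register comes to rest in slot $q^*$. ◀

By induction, the even registers hold configuration $t$ of $M$ during round $2t$. During round $2t+1$, register 1 holds the pair consisting of $\#$ and the first block of that configuration.

### Output Gadget

Lemma 6 does not control the direction of the clock forever, so we store the verdict in a latch $o=\Lambda u_\ell$, initially 0.

Choose a smooth function $I$ with values in $[-1,1]$ and $|I'|\le1$ that is constant within distance 2 of each multiple of 10. Near a slot, it equals 1 if the slot's value shows acceptance, $-1$ if it shows rejection, and 0 otherwise. Choose a smooth $f_0$ with $f_0\ge-8$ on $[-1,2]$, with $f_0\le11$ on $[-2,1]$, and with these values:

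| $o$ | $-3$ | $-2$ | $-1$ | $1$ | $2$ | $3$ |
|---|---|---|---|---|---|---|
| $f_0(o)$ | $15$ | $-15$ | $11$ | $-8$ | $15$ | $-15$ |

Let $\zeta_0=-(x_\ell+u_\ell)$, and add the energy
$$\frac{r_\ell^2\mu\tau^2}{200}\left[\int_0^{\zeta_0}\!\chi-\frac1\Lambda\Big(\int_0^of_0+4\,o\,I(p_1)\Big)\right].$$
Each iteration moves the latch by $(\eta/200)(P+f_0(o)+O(\tau))$, where $P=\chi(\zeta_0)+4I(p_1)\in[-13,10]$. The blocking rule confines the latch to $[-3,3]$, and the crossing rule holds for it over distances up to 3. Its effect on $E_1$ is at most $12/200$, which is within the error we allowed.

In even rounds, $P\in[-4,4]$. In odd rounds before register 1 shows a verdict, $P\in[-9,6]$. Throughout these rounds the latch is confined to $[-1,1]$.

Consider the first odd round in which register 1 shows a verdict. It ends by phase $(4T+3.5)\pi<30T$.

- If $M$ accepts, then $P\ge-5$, so the latch remains blocked at $-1$. When $\chi=6$, the force on $[-1,2]$ is at least 2, and the latch enters $[2,3]$.
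- If $M$ rejects, then $P\le2$, so the latch remains blocked at 1. When $\chi=-9$, the force on $[-2,1]$ is at most $-2$, and the latch enters $[-3,-2]$.

No value of $P$ can move the latch out of either interval.

### Assembling the Instance

Each unused variable $u_j$ starts at 0 and receives the energy $r_j^2u_j^2/2$, which keeps it near 0. By induction on the iterations, all values remain in $[-2,2]$, so Lemma 5 applies forever.

All functions in the network have polynomially bounded derivatives. They can be evaluated to inverse-polynomial accuracy in space $O(\log m)$, given $w$. Apply Lemma 5, and scale the instance into the unit disk. By (6), all norms are at least $T^{-1/2}m^{-O(1)}$. Finally, list the designated point and the two centers of the latch first. This proves Theorem 1. ◀

## 5 Time and Space Bounds

**Proof of Theorem 2.** If $\sigma>0$, round the data to a grid whose spacing $h$ is a power of two in $(\sigma/2,\sigma]$. We bound the number of iterations as Har-Peled and Sadri do [7]. After the first iteration, the objective is $O(n)$. From then on, a center that moves does so by at least $h/n^2$, which lowers the objective by at least $h^2/n^4$. So there are $O(n^5/\sigma^2)$ iterations.

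The centers may have too many bits to store, so we store the clustering implicitly. A proper nonempty subset of the data cut out by a half-plane has an $O(\log n)$-bit name. Indeed, it consists of the points strictly on one side of a line through two data points, together with an initial or final segment of the points on that line.

The centers are always distinct, because the clusters have disjoint convex hulls. Their Voronoi diagram has $O(k)$ edges. For each closed cell, we store the names of the subsets cut out by its bounding half-planes. A point belongs to the first cell that contains it. This list takes $O(k\log n)$ bits.

From the list, any bit of a cluster's size or coordinate sums can be recomputed in space $O(\log N)$. Comparing distances to the new centers, and testing whether two new cells share an edge, reduce to sign tests of constant-degree polynomials in these numbers. Exhaustive search then finds the new names. Each iteration thus uses $O(\log N)$ space beyond the two lists, and hence polynomial time. ◀

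A run on perturbed data, continued forever after it stabilizes, is a noisy run. The instance of Theorem 1 therefore reveals the verdict of $M$ in every valid output of OUTCOME whenever
$$\sigma\le m^{-2c}\,T^{-1/2}.\tag{8}$$
Its length is $N=m^{O(1)}$.

**Proof of Theorem 3.** For the first part, let $M$ decide a PSPACE-complete language. Take $k$ and $m$ to be large polynomials in $|w|$, and take $T=2^k$. The claim about relative noise follows because $n\ge m$.

For the second part, we diagonalize with one fixed machine $M$. On input $w=(1^k,e,1^p)$, it sets $m=k+|w|$. It simulates machine number $e$ on $w$ for at most $m^{k/2}$ steps, with at most $(k/10)\log m$ bits of work tape. It accepts exactly when the simulation rejects within these limits. For large $k$, the machine $M$ itself uses at most $k\log m$ cells and at most $T=2^{k\lfloor\log m\rfloor}$ steps.

Fix such a $k$, and suppose exact prediction takes $\delta k\log N$ bits. Compose the predictor with the reduction, recomputing bits of the instance on demand. The resulting machine $e$ agrees with $M$ on inputs with this $k$. It uses at most $C(\delta k+1)\log m+O(1)$ bits, where $C$ is independent of $k$ and of the predictor.

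Take $\delta=1/(40C)$ and $k\ge40C$. For large $p$, this space bound is below $(k/10)\log m$. Counting configurations shows that $e$ also halts within $m^{k/2}$ steps. So $M$ and $e$ disagree on $(1^k,e,1^p)$, a contradiction.

For the third part, let $M$ test satisfiability by exhaustive search. For formulas of bounded width with $v$ variables, we can take $k,m=\mathrm{poly}(v)$ and $T=2^v\mathrm{poly}(v)$. Then (8) allows $\sigma=2^{-v/2}/\mathrm{poly}(v)$. An algorithm running in time $\mathrm{poly}(N)\sigma^{-2+\delta}$ would decide satisfiability in time $2^{(1-\delta/2)v}\mathrm{poly}(v)$, for every width.

For Gaussian noise, divide this $\sigma$ by $100n$ and sample the perturbations. With probability at least $0.99$, no point moves by more than half the bound in (8), which leaves room for rounding. Stopping the predictor after ten times its expected running time gives a bounded-error algorithm that contradicts randomized SETH. ◀

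**Proof of Corollary 4.** Given a machine with the stated bounds, apply Theorem 1 with $k=\max(48,\lceil S/\log q\rceil)$ and $m=q^C$. For a large constant $C$, the machine uses at most $k\log m$ cells and $T\cdot\mathrm{poly}(q)\le m^k$ steps. Choose $\sigma$ by (8).

Conversely, compose the reduction with the algorithm of Theorem 2. Since $N=\mathrm{poly}(q)$, this takes space $O(k\log q)=O(S)$ and time $T\cdot\mathrm{poly}(q)$. ◀

## 6 Conclusions

In the plane, each center gives the k-means method a logarithmic number of bits of memory. Data of precision $\sigma$ support $\sigma^{-2}$ steps of computation, up to polynomial factors. The exponents of our polynomials are very large, and the initial centers are chosen by the reduction. Three questions remain.

1. In dimension $d$, can the method use $\Omega(kd\log n)$ bits of memory for exponentially many steps, with the same tolerance to noise?
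2. The gear train needs new centers for each polynomial change of scale. What is the exchange rate between precision and time when $k=2$ and the dimension is unrestricted?
3. Does the $\sigma^{-2}$ lower bound survive when the initial centers are chosen at random, for instance by k-means++?
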